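\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V^\star}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\|\sin\Theta(\widehat B,B^\star)\|}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wid}{\mathrm{wid}}
\newcommand{\col}{\mathrm{col}}

\title{Shared Representations beyond the Spectral Rate:\\ Adaptive Error Bounds under Finite Variance}
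\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best known rates for learning a linear representation shared by many clients depend on the clients' parameters through the spectrum of a diversity matrix. They contain a penalty that grows with the total number of clients. We prove that this penalty decays exponentially in the signal of the individual clients that carry each direction. Our estimator does not know who these clients are. The bound has no condition number and no logarithmic factor. It holds at every confidence level, with arbitrary local sample sizes of at least two, when the products of response and covariate have only bounded second moments.

The bound never exceeds the minimax benchmark of Niu, Su, Xu and Yang, and it can tend to zero where that benchmark is vacuous. A lower bound shows that its dependence on the signal profile is correct up to the constant in the exponent. For sub-gaussian data we attain the benchmark in polynomial time, and for fixed rank we attain the improved rate in polynomial time once the benchmark is below a constant. A low-degree bound gives evidence that some such restriction is needed.
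\end{abstract}

\section{Introduction}

When many clients each hold a small dataset, a feature map learned from all of them can make every local problem low-dimensional. In the basic model there are $M$ clients. Client $i$ holds $n_i$ independent pairs $(x_{il},y_{il})\in\R^d\times\R$ with
\begin{equation}\label{eq:model}
\E[y_{il}x_{il}]=B^\star\alpha_i^\star .
\end{equation}
Here $B^\star\in\R^{d\times k}$ has orthonormal columns, and $\alpha_i^\star\in\R^k$ is the client's \emph{head}. The loss is $\err=\|\widehat B\widehat B^\top-B^\star B^{\star\top}\|$. Put $N=\sum_in_i$, and let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of the diversity matrix $N^{-1}\sum_in_i\alpha_i^\star\alpha_i^{\star\top}$.

Niu, Su, Xu and Yang \cite{NSXY} proved the upper bound in the first row of Table~\ref{tab}. They also proved a minimax lower bound of order $R(d)\wedge1$, where
\[
R(t)=\sqrt{\frac{t}{N\lambda_k}}+\frac{\sqrt{Mt}}{N\lambda_k}.
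\]
We call $R$ the \emph{spectral rate}. Cai, Chakraborty and Kpotufe \cite{CCK} recently attained $R(d)$ in linear regression with equal sample sizes $n\gtrsim d$.

The second term of $R$ charges for all $M$ clients, even if few of them have anything to do with the weakest direction. The lower bound justifies this charge by spreading that direction thinly over everyone. A direction can also be weak because it belongs to a small subpopulation, and the eigenvalues do not distinguish these situations. We ask what accuracy is possible once they are distinguished.

\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.7}
\begin{tabular}{llll}
\toprule
&Error bound&Local sizes&Tails\\
\midrule
\cite{NSXY}&$\Big(\sqrt{\frac{d\lambda_1}{N\lambda_k^2}}+\frac{\sqrt{Md}}{N\lambda_k}\Big)\log^3(d+N)$&$n_i\ge2$&sub-gaussian\\
\cite{CCK}&$\sqrt{\frac d{N\lambda_k}}+\frac{\sqrt{Md}}{N\lambda_k}$&$n_i\equiv n\gtrsim d$&sub-gaussian\\
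Theorem~\ref{thm:main}&$\sup_v\inf_{s\ge0}\Big\{\sqrt{\frac d{g_s(v)}}+e^{-cs}\frac{\sqrt{Md}}{g_s(v)}\Big\}$&$n_i\ge2$&$yx$ has finite variance\\
\bottomrule
\end{tabular}
\caption{Upper bounds, with $g_s$ as in \eqref{eq:g}. The choice $s=0$ turns the last row into the second. The first two estimators are efficient; Section~\ref{sec:eff} treats computation for the third.}\label{tab}
\end{table}

\subsection{Main Results}

Let $\cV$ be the set of unit vectors in the column space $\col(B^\star)$. The signal of client $i$ in direction $v$ is $\mu_i(v)=\sqrt{n_i}\ip{B^\star\alpha_i^\star}{v}$. The energy carried by clients whose squared signal is at least $s$ is
\begin{equation}\label{eq:g}
g_s(v)=\sum_{i=1}^M\mu_i(v)^2\,\mathbf 1\{\mu_i(v)^2\ge s\}.
\end{equation}
Note that $\min_{v\in\cV}g_0(v)=N\lambda_k$. Theorem~\ref{thm:main} gives an estimator such that, with probability at least $1-\delta$,
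\begin{equation}\label{eq:intro}
\err\le C\sup_{v\in\cV}\inf_{s\ge0}\bigg\{\sqrt{\frac{t}{g_s(v)}}+e^{-cs}\frac{\sqrt{Mt}}{g_s(v)}\bigg\},\qquad t=d+\log\frac1\delta .
\end{equation}
Each direction may use its own threshold $s$, and the estimator adapts to all of them.

Taking $s=0$ gives $R(t)$. This already removes the condition number, the factor $\log^3(d+N)$ and the sub-gaussian assumption from \cite[Theorem 4.1]{NSXY}. Positive thresholds improve the rate itself. The penalty disappears for a direction carried by clients with squared signal at least $C\log M$. In Example~\ref{ex}, the number of samples needed from a rare subpopulation falls from order $\sqrt{Md}$ to order $d$.

Theorem~\ref{thm:low} gives a lower bound of the same form for a prescribed signal profile. It also shows that $R(t)\wedge1$ is the minimax rate for each fixed partition $(n_1,\dots,n_M)$, whereas \cite{NSXY} maximizes over partitions. The estimator behind \eqref{eq:intro} takes exponential time. Section~\ref{sec:eff} gives two polynomial-time estimators and evidence of a computational barrier.

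\subsection{Algorithmic and Analytical Innovations}

We do not estimate the diversity matrix. We look for weight vectors over clients that correlate with $(\mu_i(v))_i$, and then apply them to fresh data. Each weight vector turns the problem into the estimation of a single mean, which finite variance permits.

Good weights must be found for all directions without paying for a fine net, whose size would depend on $\lambda_1/\lambda_k$. We sample directions from a convex body learned from the data. A reflection argument shows that one of them selects the relevant clients, even if it is not close to the target direction. A separate selection step then reduces the list of weights to $5^d$ members. The cost of the search therefore enters only a condition that holds whenever \eqref{eq:intro} is nontrivial.

\subsection{Notation and Organization}

For $b\in\R^M$, the vector $b_S$ agrees with $b$ on $S$ and vanishes elsewhere. The \emph{top-$m$ set} of $b$ indexes its $m$ largest entries in absolute value, with ties broken by index. We write $\|b\|_{(m)}=\max_{|S|=m}\|b_S\|$ and $[x]_L=\max\{-L,\min\{x,L\}\}$. Unnumbered constants $c,C>0$ may change between lines. We often use that a subset of the unit ball of a seminorm on $\R^d$ has an $\epsilon$-net of at most $(1+2/\epsilon)^d$ of its own points.

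Sections~\ref{sec:rel} and~\ref{sec:model} cover earlier work and the model. The results are in Sections~\ref{sec:up}--\ref{sec:app}, and the proofs in Sections~\ref{sec:pup} and~\ref{sec:plow} and the appendix.

\section{Related Work}\label{sec:rel}

\paragraph{Rates for Shared Representations.}
Moment estimators were analyzed in \cite{TJJ,DFHT} and sharpened in \cite{NSXY}. The closest later work is \cite{CCK}. Its linear result concerns the span of the regression vectors, which equals $\col(B^\star)$ for isotropic covariates. For Gaussian designs and equal sizes $n\gtrsim k$, with restrictions on $M$, it also establishes the spectral rate in classification, and up to logarithms in additive-noise regression. The same rate is minimax in Gaussian matrix denoising \cite{CZ}. Yang and Wu \cite{YW} treat Gaussian random heads with known signal strengths.

\paragraph{Screening and Sparsity.}
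Wang, Mclaughlin and Su \cite{WMS} show that discarding clients can improve both terms of the bound in \cite{NSXY}. Their provable selection procedure is given the true heads, and they propose heuristics for unknown heads. Our screening uses only the data. Sparsity is known to help in subspace estimation \cite{CLM}, and exponential dependence on signal strength is familiar from sparse mixture detection \cite{DJ}.

\paragraph{Borrowed Tools.}
Learning weights on one part of the sample is the idea of split-sample instrumental variables \cite{AK}. Our robust sums follow Catoni \cite{Cat} and the net construction described in \cite{LM}. Combining confidence intervals across levels is from \cite{DLLO}. The two-replica matrix is that of \cite{NSXY}, and response truncation also appears in \cite{CCK}. Our perturbation argument is in the spirit of \cite{CZ}. The low-degree calculation follows the method of \cite{KWB,MW}.

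\section{Model and Assumptions}\label{sec:model}

Write $z_{il}=y_{il}x_{il}$. The rank $k$ and the constant $\kappa\ge1$ below are known.

\begin{assumption}[Finite variance]\label{as:var}
The pairs $(x_{il},y_{il})$ are independent and satisfy \eqref{eq:model}, and $n_i\ge2$ for all $i$. For every unit $u$, $\E\ip{z_{il}}u^2\le\kappa^2$.
\end{assumption}

The next assumption is used only for the efficient estimators.

\begin{assumption}[Light tails]\label{as:sg}
For every unit $u$, $\E e^{y_{il}^2/\kappa}\le2$ and $\E e^{\ip{x_{il}}u^2/\kappa}\le2$.
\end{assumption}

Both hold with constant $\kappa$ in the setting of \cite[Theorem 4.1]{NSXY}. There $y_{il}=x_{il}^\top\theta_i^\star+\xi_{il}$ with bounded $\theta_i^\star$, the covariates and noise are sub-gaussian, and $\Gamma_i\theta_i^\star=B^\star\alpha_i^\star$ for unknown covariances $\Gamma_i$.

Let $A\in\R^{d\times M}$ have columns $A_i=\sqrt{n_i}B^\star\alpha_i^\star$, and put $\mu(w)=A^\top w$ for all $w\in\R^d$.

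\begin{definition}[Profile information]
For $a>0$, let
\[
\cI_a(v)=\sup_{s\ge0}\min\Big\{g_s(v),\ \frac{e^{as}g_s(v)^2}{M}\Big\},\qquad \cI_a=\inf_{v\in\cV}\cI_a(v).
\]
\end{definition}

If two signal vectors satisfy $\mu_i'^2\ge\rho\mu_i^2$ for all $i$, with $0<\rho\le1$, then $g'_{\rho s}\ge\rho g_s$. Their informations therefore obey
\begin{equation}\label{eq:mono}
\cI'_a\ge\rho^2\cI_{\rho a}.
\end{equation}
For the upper bounds we may thus divide $x$ and $y$ by $\sqrt\kappa$ and assume $\kappa=1$. We do so in all constructions and in their proofs. Then $\|\alpha_i^\star\|\le1$.

\section{Estimator and Error Upper Bound}\label{sec:up}

\subsection{The Estimator}

\subsubsection{A Warm-up: Known Weights}

Call a unit vector $\phi\in\R^M$ an \emph{instrument}. The vector $A\phi$ lies in $\col(B^\star)$. It is the mean of a weighted sum of the $z_{il}$ with bounded covariance, so it can be estimated with error $O(\sqrt d)$. Its component along $v$ is $\ip{\mu(v)}\phi$. If every $v\in\cV$ has an instrument with correlation $\gamma$, we can expect subspace error $\sqrt d/\gamma$.

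A noisy copy of $\mu(v)$, normalized, has correlation about $g_0/\sqrt{g_0+M}$. This gives the spectral rate. Discarding the clients whose estimated signal is well below $\sqrt s$ leaves only about $Me^{-cs}$ irrelevant ones, which suggests \eqref{eq:intro}. The construction below carries this out without knowing $v$ or $s$.

\subsubsection{Robust Building Blocks}

Fix a $\frac12$-net $\mathcal U$ of the unit sphere in $\R^d$ with $|\mathcal U|\le5^d$. For a family $X=(X_l)$ of scalars, respectively of vectors, define
\[
\mathsf S_q(X)=\sum_l[X_l]_{\sqrt{28/q}},\qquad
\mathsf V_q(X)\in\arg\min_{z\in\R^d}\max_{u\in\mathcal U}\big|\ip zu-\mathsf S_{4q}\big((\ip{X_l}u)_l\big)\big|.
\]

Each client splits its sample into folds $J_i^1,\dots,J_i^4$. The first two have size $\lfloor n_i/4\rfloor$, and the last two share the rest as evenly as possible. Every nonempty fold has at least $n_i/7$ samples. Only $J_i^1$ and $J_i^2$ can be empty, and only if $n_i\le3$.

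For $\|w\|\le2$ and a fold $f\le3$, we estimate $\mu_i(w)$ as follows. If $J_i^f$ is empty, put $\widehat\mu_i^f(w)=0$. Otherwise let $X_l=\sqrt{n_i}\ip{z_{il}}w/|J_i^f|$ for $l\in J_i^f$, and form the intervals $I_q=[\mathsf S_q(X)-16\sqrt q,\mathsf S_q(X)+16\sqrt q]$ for $q\in[n_i]$. Take the least $q$ with $I_q\cap\dots\cap I_{n_i}\ne\emptyset$. Let $\widehat\mu_i^f(w)$ be the midpoint of this intersection, clipped at $2\sqrt{n_i}$. On the third fold we also use a version with reduced bias,
\[
\check\mu_i^L(w)=\widehat\mu_i^3(w)+\Big[\sum_lX_l-\widehat\mu_i^3(w)\Big]_L .
\]

\subsubsection{The Construction}

The input is a number $t\ge d$. Put
\[
\nu_m^2=t+4m\log(eM/m),\qquad C_0=128,\qquad\Lambda=\max\{6C_1,40C_0\},
\]
where $C_1$ is the absolute constant in \eqref{eq:pilot}. For a finite $P\subset\R^d$, let
\[
h_P(v)=\max_{p\in P}|\ip vp|,\qquad\wid(P)=\max_{\dim V=k}\ \min_{v\in V,\,\|v\|=1}h_P(v).
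\]

\paragraph{Step 1: Pilot.}
Let $\widehat A$ minimize $\max_{u\in\mathcal U,\,m\in[M]}\|\widehat\mu^1(u)-X^\top u\|_{(m)}/\nu_m$ over $X\in\R^{d\times M}$.

\paragraph{Step 2: Candidates.}
Form a list $\cF$ of instruments $\phi$, each with a cost $q(\phi)$.

\emph{Sparse candidates.} For each $m$ and each $S$ that is the top-$m$ set of some $\widehat A^\top w$, include a minimal $\frac12$-net of the unit sphere of the space $\{(\widehat A^\top w)_S:w\in\R^d\}$. These have cost $\nu_m^2$.

\emph{Screened candidates.} For each integer $j\ge0$ with $Me^{-j}\ge t$, put
\[
r=\lceil Me^{-j}\rceil,\quad\tau=t+j,\quad L=(r/\tau)^{1/4},\quad K_j=\{w:\|w\|\le1,\ \|\widehat A^\top w\|_{(r)}\le2\Lambda\nu_r\}.
\]
Draw a set $\cW_j$ of $\lceil e^{5\tau}\rceil$ independent uniform points from $2K_j$. For $w\in\cW_j$, let $S(w)$ be the top-$r$ set of $\widehat\mu^2(w)$. For all $w,w'\in\cW_j$, include the normalization of $\check\mu^L(w')_{S(w)}$ if this vector is nonzero. These \emph{level-$j$ candidates} have cost $12\tau$.

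\paragraph{Step 3: Selection.}
Draw independent fair coins $\omega_{il}\in\{0,1\}$ for $l\in J_i^4$. Put $X_{il}(\phi)=2\phi_i\sqrt{n_i}z_{il}/|J_i^4|$ and
\[
\widetilde z(\phi)=\mathsf V_{q(\phi)}\big((\omega_{il}X_{il}(\phi))_{i,l}\big),\qquad
P_\gamma=\bigg\{\frac{\widetilde z(\phi)}{\max\{\gamma,20C_0\sqrt{q(\phi)}\}}:\phi\in\cF\bigg\}.
\]
Let $\widehat\gamma$ be the largest power of two in $[1,\sqrt N]$ with $\wid(P_\gamma)\ge0.95$, or $1$ if there is none. Choose $P'\subseteq P_{\widehat\gamma}$ with $|P'|\le5^d$ and $h_{P'}\ge h_{P_{\widehat\gamma}}/2$, as Lemma~\ref{lem:geo} allows. Let $\cF'$ contain one instrument for each point of $P'$.

\paragraph{Step 4: Fit.}
For $\phi\in\cF'$, let $\widehat z(\phi)=\mathsf V_{3t}\big(((1-\omega_{il})X_{il}(\phi))_{i,l}\big)$. Output an orthonormal $\widehat B\in\R^{d\times k}$ minimizing $\max_{\phi\in\cF'}\|(I-BB^\top)\widehat z(\phi)\|$. If $\cF$ is empty, the output is arbitrary.

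\subsection{Error Upper Bound}

\begin{theorem}\label{thm:main}
There are $a,C>0$, depending only on $\kappa$, with the following property. Under Assumption~\ref{as:var}, for any $\delta\in(0,1)$, the estimator with $t=d+\log(C/\delta)$ satisfies
\[
\err\le C\sqrt{\frac{d+\log(1/\delta)}{\cI_a}}
\]
with probability at least $1-\delta$. Equivalently, up to constants, it satisfies \eqref{eq:intro}.
\end{theorem}

\begin{example}[A rare subpopulation]\label{ex}
Let $k=2$ and $n_i\equiv n$. Suppose that $m\le M/2$ unknown clients have head $e_2$ and the others have head $e_1$. The case $m=1$ is the motivating example of \cite{CCK}. Here $N\lambda_k=mn$, and $g_{n/2}(v)\ge mn/2$ for all $v\in\cV$. At fixed confidence, the spectral rate and our bound are, respectively,
\[
\sqrt{\frac d{mn}}+\frac{\sqrt{Md}}{mn}\qquad\text{and}\qquad\sqrt{\frac d{mn}}+e^{-cn}\frac{\sqrt{Md}}{mn}.
\]
For $n\ge C\log M$ ours is $O(\sqrt{d/(mn)})$. By Lemma~\ref{lem:test}, knowing all the heads would not improve this order in the Gaussian model. If also $M=d^3$ and $mn=d^{3/2}$, the spectral rate is vacuous, while our error is $O(d^{-1/4})$.
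\end{example}

\subsection{Efficient Estimators}\label{sec:eff}

We first modify the two-replica estimator of \cite{NSXY} by dropping half-samples with unusually large responses. Split each local sample as evenly as possible into $H_i^1$ and $H_i^2$, and put $T=12\log(e+M/t)$. For $f=1,2$, let $W_f\in\R^{d\times M}$ have columns
\[
\mathbf 1\Big\{\sum_{l\in H_i^f}y_{il}^2\le T|H_i^f|\Big\}\,\frac{\sqrt{n_i}}{|H_i^f|}\sum_{l\in H_i^f}z_{il}.
\]
Let $B_0$ consist of the eigenvectors for the $k$ largest eigenvalues of $Z=(W_1W_2^\top+W_2W_1^\top)/2$.

\begin{theorem}\label{thm:spec}
Let Assumptions~\ref{as:var} and~\ref{as:sg} hold, and let $q\ge t\ge d$. With probability at least $1-e^{-q}$,
\[
\|\sin\Theta(B_0,B^\star)\|\le C\,(q/t)\,R(t),
\]
where $C$ depends only on $\kappa$. In particular, $t=d$ gives expected error $O(R(d))$.
\end{theorem}

Given $B_0$, the search for instruments can be run in dimension $k$. In the next statement we work in real arithmetic, and count convex programming and uniform sampling from the bodies $K_j\subset\R^k$ as polynomial-time operations.

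\begin{corollary}\label{cor:eff}
Fix $k$ and $\delta$. Let Assumptions~\ref{as:var} and~\ref{as:sg} hold with $n_i\ge4$. There are $a,c>0$, depending only on $\kappa$, and a polynomial-time estimator such that, whenever $R(d+\log(3/\delta))\le c$, its error is at most $C_{\kappa,k,\delta}\sqrt{d/\cI_a}$ with probability at least $1-\delta$.
\end{corollary}

\section{Minimax Lower Bound}\label{sec:low}

In the next theorem and corollary, $y_{il}=x_{il}^\top B^\star\alpha_i^\star+\xi_{il}$ with independent $x_{il}\sim N(0,I_d)$ and $\xi_{il}\sim N(0,1)$. We assume $d\ge2k$ and $\delta\le1/8$, and put $t=d+\log(1/\delta)$.

Take $H\subseteq[M]$ with $|H|\ge M/3$, and fix arbitrary heads orthogonal to $e_k$ for the clients outside $H$. Take a \emph{profile} $h_1,\dots,h_m\in(0,\min_{i\in H}n_i/16]$ with $1\le m\le|H|/2$. Let $\mathcal A$ consist of the configurations in which $m$ distinct clients of $H$ have $\sqrt{n_i}\alpha_i^\star$ equal to $\pm\sqrt{h_1}e_k,\dots,\pm\sqrt{h_m}e_k$, and the rest of $H$ have zero heads. All members of $\mathcal A$ have the same functions $g_s$.

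\begin{theorem}\label{thm:low}
For every estimator there are $B^\star$ and $\alpha^\star\in\mathcal A$ such that, with probability at least $\delta$,
\[
\err\ge c\Big(\sqrt{t/\cI_4(B^\star e_k)}\wedge1\Big).
\]
Here $c>0$ is absolute.
\end{theorem}

For $k=1$, the minimax error over the signed permutations of each such profile thus lies between $c(\sqrt{t/\cI_4}\wedge1)$ and $C\sqrt{t/\cI_a}$. For general $k$, suppose that $\cI_4(v)\ge\cI_4(B^\star e_k)$ for all $v\in\cV$ orthogonal to $B^\star e_k$. Every $v\in\cV$ has a component of squared length at least $1/2$ either along $B^\star e_k$ or orthogonal to it, and the two components act on disjoint clients. Hence \eqref{eq:mono} gives $\cI_4(B^\star e_k)\le4\cI_8$, and the lower bound is at least $c(\sqrt{t/\cI_8}\wedge1)$.

\begin{corollary}[Every partition]\label{cor:part}
Let $M\ge4k$, and fix any $n_1,\dots,n_M\ge2$. Let $\lambda>0$ be such that some heads of norm at most $1$ have $\lambda_k\ge\lambda$. Over all $B^\star$ and all heads of norm at most $3$ with $\lambda_k\ge\lambda$, the minimax error at confidence $1-\delta$ is of order
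\[
\Big(\sqrt{\frac t{N\lambda}}+\frac{\sqrt{Mt}}{N\lambda}\Big)\wedge1 .
\]
\end{corollary}

We next consider computation when the spectral rate is vacuous. Let $k=1$ and $n_i\equiv n>h>0$. Under $\mathbb P_0$, all pairs $(x_{il},y_{il})$ are independent $N(0,I_{d+1})$. Under $\mathbb P_1$, $B^\star$ is uniform on the sphere, and each head independently equals $\pm\sqrt{h/n}$ with probability $p/2$ each and is zero otherwise. The data follow the Gaussian linear model with noise variance $1-(\alpha_i^\star)^2$. Let $g=Mph$ be the expected value of $N\lambda_k$.

\begin{proposition}\label{prop:ld}
If $\eta=g^2/(Md)+h^2\Delta/d\le1/28$, then every polynomial $F$ of degree at most $\Delta$ in the data satisfies $(\E_1F-\E_0F)^2\le28\eta\operatorname{Var}_0F$.
\end{proposition}

When $h=C\log M$ and $d+h\ll g\ll\sqrt{Md}$, Theorem~\ref{thm:main} gives consistent estimation. Yet polynomials of degree $o(d/\log^2M)$ cannot separate the two models. This is evidence of hardness. It is not a lower bound for all efficient algorithms.

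\section{Applications and Extensions to General Models}\label{sec:app}

\paragraph{New Clients.}
Suppose a new client has $n\ge k+2$ samples with standard Gaussian covariates and noise, and a parameter $\theta\in\col(B^\star)$. Least squares on the features $\widehat B^\top x$ is a $k$-dimensional Gaussian regression with noise variance $1+b^2$, where $b=\|(I-\widehat B\widehat B^\top)\theta\|\le\|\theta\|\,\err$. Its conditional mean squared error for $\theta$ is $b^2+(1+b^2)k/(n-k-1)$. For $\|\theta\|\le1$ and $n\ge2k+2$, this is $O(t/\cI_a+k/n)$ on the event of Theorem~\ref{thm:main}.

\paragraph{Nonlinear Models.}
Suppose $x_{il}\sim N(0,I_d)$ and $\E[y_{il}\mid x_{il}]=f_i(B^{\star\top}x_{il})$. Then \eqref{eq:model} holds with $\alpha_i^\star=\E[f_i(U)U]$ for $U\sim N(0,I_k)$ \cite[Lemma 7.1]{NSXY}. If $n_i\ge2$ and $\E y_{il}^4$ is bounded, Assumption~\ref{as:var} follows from Cauchy--Schwarz. Theorem~\ref{thm:main} therefore also improves the rate of \cite[Theorem 7.1]{NSXY}, and it needs no Lipschitz condition on $f_i$.

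\section{Proof of the Upper Bounds}\label{sec:pup}

\subsection{Proof of Theorem~\ref{thm:main}}

We use three auxiliary lemmas, proved in the appendix.

\begin{lemma}\label{lem:clip}
Let the $X_l$ be independent.
\begin{enumerate}
\item[(a)] For scalars with $\sum_l\E X_l^2\le28$, $|\mathsf S_q(X)-\sum_l\E X_l|\le16\sqrt q$ with probability at least $1-2e^{-q}$.
\item[(b)] For vectors with $\sum_l\E X_lX_l^\top\preceq28I$ and $q\ge d$, $\|\mathsf V_q(X)-\sum_l\E X_l\|\le C_0\sqrt q$ with probability at least $1-e^{-q}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:loc}
Fix $\|w\|\le2$, $S\subseteq[M]$, $f\le3$, $L>0$ and $q\ge d$. Each of the following holds with probability at least $1-e^{-q}$.
\begin{enumerate}
\item[(a)] $\|(\widehat\mu^f(w)-\mu(w))_S\|^2\le C(|S|+q)$.
\item[(b)] $\|\widehat\mu^f(w)-\mu(w)\|_{(m)}^2\le C(m\log(eM/m)+q)$ for all $m\in[M]$.
\item[(c)] The vector $\zeta=(\check\mu^L(w)-\mu(w))_S$ has $\|\zeta\|^2\le C(|S|+(1+L^2)q)$, and for all $v\in\R^d$,
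\[
|\ip\zeta{\mu(v)}|\le C\big(\sqrt{|S|}/L+(1+L)\sqrt q\big)\|\mu(v)_S\|.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:geo}
Let $P\subset\R^d$ be finite. Moving each point by at most $\epsilon$ changes $\wid(P)$ by at most $\epsilon$. If $P\subset\col(B^\star)$, then $\wid(P)=\min_{v\in\cV}h_P(v)$. Every $P$ has a subset $P'$ with $|P'|\le5^d$ and $h_{P'}\ge h_P/2$.
\end{lemma}

Apply Lemma~\ref{lem:loc}(b) with $q=3t$ to each $u\in\mathcal U$. With probability at least $1-e^{-t}$, the objective of Step 1 is at most $C$ at $X=A$. The triangle inequality and the net property then give an absolute $C_1$ such that
\begin{equation}\label{eq:pilot}
\|(\widehat A-A)^\top w\|_{(m)}\le C_1\nu_m\|w\|\qquad\text{for all }w\text{ and }m.
\end{equation}
We condition on the first fold and assume \eqref{eq:pilot}.

Call $v\in\cV$ \emph{$m$-prominent} if $\|\mu(v)\|_{(m)}\ge\Lambda\nu_m$. For such $v$, let $S$ be the top-$m$ set of $\widehat A^\top v$. Some sparse candidate $\phi$ of cost $\nu_m^2$ has inner product at least $7/8$ with the normalization of $(\widehat A^\top v)_S$. Using \eqref{eq:pilot} twice,
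\begin{equation}\label{eq:prom}
\ip{\mu(v)}\phi\ge\tfrac78\|\mu(v)\|_{(m)}-2C_1\nu_m\ge\tfrac12\|\mu(v)\|_{(m)}\ge20C_0\sqrt{q(\phi)}.
\end{equation}
The next lemma handles directions that are not prominent. At each level $j$ we have $t\le Me^{-j}\le r\le2Me^{-j}$, so $j\le\log(eM/r)\le j+1$. Therefore
\begin{equation}\label{eq:nu}
\max\{4r,\tau\}\le\nu_r^2\le5(j+1)r .
\end{equation}

\begin{lemma}[Screening]\label{lem:screen}
There is an absolute $C_2$ such that the following holds. Fix a level $j$ and a number $G\ge C_2(\sqrt{r\tau}+\tau)$. Let $\mathcal D$ be the set of $v\in\cV$ that are not $r$-prominent and have $g_{C_2j}(v)\ge G$. With probability at least $1-Ce^{-\tau}$, every $v\in\mathcal D$ has a level-$j$ candidate with $\ip{\mu(v)}\phi\ge cG/\nu_r$.
\end{lemma}

\begin{proof}
The constants $c,C$ in this proof do not depend on $C_2$. Write $K=K_j$. By \eqref{eq:pilot},
\begin{equation}\label{eq:K}
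\mathcal D\subset K,\qquad\|\mu(w)\|_{(r)}\le5\Lambda\nu_r\quad\text{for all }w\in2K.
\end{equation}
Any fixed collection of at most $9^d$ subsets of $2K$, each of relative volume at least $8^{-d}$, is hit entirely by $\cW_j$ except with probability
\begin{equation}\label{eq:hit}
9^d\exp(-8^{-d}e^{5\tau})\le\exp(3\tau-e^{2\tau})\le e^{-\tau}.
\end{equation}

\emph{Step 1: A screened set retains the signal.}
We show that, with probability at least $1-3e^{-\tau}$,
\begin{equation}\label{eq:retain}
\text{every }v\in\mathcal D\text{ has some }w\in\cW_j\text{ with }\|\mu(v)_{S(w)}\|\ge\sqrt G/4 .
\end{equation}
For $j=0$ this is immediate, because $S(w)=[M]$. Let $j\ge1$ and $m=\min\{M,\lceil G/(C_2j)\rceil\}$. Every $v\in\mathcal D$ has $\|\mu(v)\|_{(m)}^2\ge G$. Indeed, either all entries counted in $g_{C_2j}(v)$ belong to the top-$m$ set, or $m<M$ and each of the top $m$ entries has square at least $C_2j$.

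Shrink each $v\in\mathcal D$ so that $\|\mu(\cdot)\|_{(m)}$ equals $\sqrt G$. The shrunken vectors lie in $K$. Take a $\sqrt G/4$-net $\mathcal D_0$ of them in this seminorm, with $|\mathcal D_0|\le9^d$. Fix $\bar v\in\mathcal D_0$, and let $U$ be the top-$m$ set of $\mu(\bar v)$. Put
\[
U(w)=\{i\in U:|\mu_i(w)|\ge|\mu_i(\bar v)|\},
\]
and call $w$ \emph{good} if $\|\mu(\bar v)_{U(w)}\|^2\ge G/2$. For any $b\in K$, every $i\in U$ belongs to $U(\bar v+b)$ or to $U(\bar v-b)$. So one of $\bar v\pm b$ is good. At least half of $\bar v+K\subset2K$ is therefore good, and the good points have relative volume at least $2^{-d-1}$. By \eqref{eq:hit}, $\cW_j$ contains a good point for each $\bar v$.

The second fold is independent of $\cW_j$. Apply Lemma~\ref{lem:loc}(a,b) with $q=13\tau$, a union bound, \eqref{eq:nu} and \eqref{eq:K}. For all $w\in\cW_j$ and $\bar v\in\mathcal D_0$, we get
\[
\|\widehat\mu^2(w)\|_{(r)}^2\le Cjr,\qquad\|(\widehat\mu^2(w)-\mu(w))_U\|^2\le C(m+\tau).
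\]
By the first bound, every entry of $\widehat\mu^2(w)$ outside $S(w)$ has square at most $Cj$. For large $C_2$ it follows that
\[
\|\mu(w)_{U\setminus S(w)}\|^2\le C(mj+\tau)\le C(G/C_2+\tau)\le G/4 .
\]
If $w$ is good, then
\[
\|\mu(\bar v)_{U\cap S(w)}\|^2\ge\|\mu(\bar v)_{U(w)}\|^2-\|\mu(w)_{U\setminus S(w)}\|^2\ge G/4.
\]
Since $|U\cap S(w)|\le m$, passing from $\bar v$ to a neighboring shrunken vector loses at most $\sqrt G/4$ in norm. Undoing the shrinking only increases the norm. This proves \eqref{eq:retain}.

\emph{Step 2: A retained signal yields an instrument.}
Apply \eqref{eq:hit} to the translates of $K/4$ centered at a $\frac14$-net of $K$ in its own norm. Then $K\subset\cW_j+K/2$. Hence every linear functional $\ell$ satisfies $\max_{\cW_j}\ell\ge\frac12\max_K\ell$.

The third fold is independent of $\cW_j$ and of the sets $S(w)$. With probability at least $1-e^{-\tau}$, Lemma~\ref{lem:loc}(c) with $q=13\tau$ therefore holds for all pairs $(w',S(w))$.

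Given $v\in\mathcal D$, take $S=S(w)$ from \eqref{eq:retain}, and put $\sigma=\|\mu(v)_S\|\ge\sqrt G/4$. The functional $\ell=\ip{\mu(v)_S}{\mu(\cdot)}$ equals $\sigma^2$ at $v\in K$. So it is at least $\sigma^2/2$ at some $w'\in\cW_j$. For large $C_2$, the vector $\psi=\check\mu^L(w')_S$ satisfies
\[
\ip{\mu(v)}\psi\ge\frac{\sigma^2}2-C\sigma\big((r\tau)^{1/4}+\sqrt\tau\big)\ge\frac{\sigma^2}4,\qquad
\|\psi\|\le5\Lambda\nu_r+C\sqrt{r+\tau}\le C\nu_r .
\]
Take $\phi=\psi/\|\psi\|$.
\end{proof}

Let $A'$ have columns $A_i'=2A_i\,\#\{l\in J_i^4:\omega_{il}=0\}/|J_i^4|$. They lie in $\col(B^\star)$.

\begin{proposition}\label{prop:inst}
There are absolute $a,C_*>0$ such that, if $\cI_a\ge2C_*t$, then with probability at least $1-Ce^{-t}$,
\[
\max_{\phi\in\cF'}|\ip v{A'\phi}|\ge c\sqrt{\cI_a}\qquad\text{for all }v\in\cV .
\]
\end{proposition}

\begin{proof}
Choose $C_3$ large in terms of $\Lambda$. Put $C_4=\max\{C_2,2C_3\}$ and $a=1/(2C_4)$. The constant $C_*$ is chosen last, and large. Write $\cJ=\cI_a/2\ge C_*t$.

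\emph{Step 1: The list contains good instruments.}
We show that, with probability at least $1-Ce^{-t}$, every $v\in\cV$ has some $\phi\in\cF$ with
\begin{equation}\label{eq:good}
\ip{\mu(v)}\phi\ge\max\{c\sqrt\cJ,\ 20C_0\sqrt{q(\phi)}\}.
\end{equation}
At level $j$ put $G_j=\sqrt{\cJ M}e^{-(j+1)/4}$. Since $t\le r$ and $\tau\le(j+1)t$,
\[
\sqrt{r\tau}+\tau\le3(j+1)e^{-j/2}\sqrt{Mt}\le C\sqrt{t/\cJ}\,G_j .
\]
So Lemma~\ref{lem:screen} applies with $G=G_j$ at every level, with total failure probability at most $Ce^{-t}$. Assume all its conclusions. Fix $v$, and choose $s$ with
\[
g_s(v)\ge\max\{\cJ,\sqrt{\cJ M}e^{-as/2}\}.
\]

\emph{Case 1: $M\le\cJ/(8\Lambda^2)$.} Then $\Lambda^2\nu_M^2=\Lambda^2(t+4M)\le\cJ\le\|\mu(v)\|^2$, and \eqref{eq:prom} gives \eqref{eq:good}.

\emph{Case 2: $s\ge C_3\log(e+M/\cJ)$.} Put $m=\min\{M,\lceil\cJ/s\rceil\}$. As in Lemma~\ref{lem:screen}, $\|\mu(v)\|_{(m)}^2\ge\cJ$. Some entry has square at least $s$, so in fact $\|\mu(v)\|_{(m)}^2\ge\max\{\cJ,s\}\ge ms/2$. For large $C_3$,
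\[
\log(eM/m)\le1+\log s+s/C_3\le s/(16\Lambda^2).
\]
Hence $\Lambda^2\nu_m^2\le\cJ/2+ms/4\le\|\mu(v)\|_{(m)}^2$, and \eqref{eq:prom} gives \eqref{eq:good}.

\emph{Case 3: neither holds.} Put $j=\lfloor s/C_4\rfloor$. Then $Me^{-j}\ge M(e+M/\cJ)^{-1/2}\ge c\cJ\ge t$, so level $j$ is present. If $v$ is $r$-prominent, use \eqref{eq:prom} and $\nu_r^2\ge4r\ge c\cJ$. Otherwise, $s\ge C_2j$ and $as/2\le(j+1)/4$ give $g_{C_2j}(v)\ge G_j$. By Lemma~\ref{lem:screen} and \eqref{eq:nu}, some level-$j$ candidate has
\[
\ip{\mu(v)}\phi\ge\frac{cG_j}{\nu_r}\ge\frac{c\sqrt\cJ\,e^{j/4}}{\sqrt{j+1}}\ge c\sqrt{(j+1)\cJ}.
\]
Its cost is at most $12(j+1)t$, so \eqref{eq:good} holds for large $C_*$.

\emph{Step 2: Selection preserves them.}
Counting the candidates gives
\[
\sum_{\phi\in\cF}e^{-q(\phi)}\le\sum_{m=1}^M\binom Mm5^me^{-\nu_m^2}+\sum_{j\ge0}4e^{-2(t+j)}\le Ce^{-t}.
\]
The list is independent of the fourth fold and of the coins. Given the list, the vectors $\omega_{il}X_{il}(\phi)$ have total mean $A\phi$ and total second moment at most $14I$. Also
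\[
A'\phi-A\phi=\sum_{i,l}(1-2\omega_{il})\phi_iA_i/|J_i^4|
\]
is a Rademacher sum whose coefficients have squared norms adding to at most $7$. Use Lemma~\ref{lem:clip}(b) for the first, and Hoeffding's inequality over $\mathcal U$ for the second. With probability at least $1-Ce^{-t}$,
\begin{equation}\label{eq:sel}
\|\widetilde z(\phi)-A\phi\|\le C_0\sqrt{q(\phi)},\qquad\|A'\phi-A\phi\|\le C_0\sqrt{q(\phi)}\qquad\text{for all }\phi\in\cF.
\end{equation}

Let $P_\gamma^\star$ be $P_\gamma$ with $A\phi$ in place of $\widetilde z(\phi)$. Corresponding points differ by at most $0.05$. By \eqref{eq:good} and Lemma~\ref{lem:geo}, $\wid(P_\gamma^\star)\ge1$ whenever $\gamma\le c\sqrt\cJ$. Since $C_*\le\cJ\le N$, it follows that $\widehat\gamma\ge c\sqrt\cJ$ and $\wid(P^\star_{\widehat\gamma})\ge0.9$.

For $v\in\cV$ we now get, in turn, $h_{P^\star_{\widehat\gamma}}(v)\ge0.9$, $h_{P_{\widehat\gamma}}(v)\ge0.85$ and $h_{P'}(v)\ge0.425$. By \eqref{eq:sel}, replacing $\widetilde z(\phi)$ with $A'\phi$ loses at most $0.1$. All denominators are at least $\widehat\gamma$, so $\max_{\cF'}|\ip v{A'\phi}|\ge0.3\,\widehat\gamma$.
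\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The loss is at most $1$, so we may assume $\cI_a\ge2C_*t$. Condition on everything used in Steps 1--3, including the coins. The samples with $\omega_{il}=0$ are still independent, with their original laws. The vectors in Step 4 have total mean $A'\phi$ and total second moment at most $28I$. By Lemma~\ref{lem:clip}(b), with probability at least $1-5^de^{-3t}$, we have $\|\widehat z(\phi)-A'\phi\|\le C_0\sqrt{3t}$ for all $\phi\in\cF'$. Comparing the objective at $\widehat B$ and at $B^\star$ yields
\[
\|(I-\widehat B\widehat B^\top)A'\phi\|\le2C_0\sqrt{3t}\qquad\text{for all }\phi\in\cF'.
\]
Let $\epsilon=\err>0$. There is a unit $u\perp\col(\widehat B)$ with $B^\star B^{\star\top}u=\epsilon v$ and $v\in\cV$. Then $\epsilon|\ip v{A'\phi}|=|\ip u{A'\phi}|\le2C_0\sqrt{3t}$ for all $\phi\in\cF'$. Proposition~\ref{prop:inst} gives $\epsilon\le C\sqrt{t/\cI_a}$. The total failure probability is at most $Ce^{-t}\le\delta$.
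\end{proof}

\subsection{Proofs of Theorem~\ref{thm:spec} and Corollary~\ref{cor:eff}}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
Put $g=N\lambda_k$ and $E_f=W_f-A$. We may assume that $(q/t)R(t)$ is below a small constant. Then $q/g$ is also small.

\emph{Step 1: One column.}
Write a column of $W_f$ as $\chi b$, where $\chi$ is the indicator. Its half-sample $H$ has $|H|\ge n_i/3$, so $\mathbb P(\chi=0)\le(2e^{-T})^{|H|}\le e^{-Tn_i/6}$. Since $\E b=A_i$, Cauchy--Schwarz gives
\[
\|\E\chi b-A_i\|=\|\E(1-\chi)b\|\le C\sqrt{n_i}e^{-Tn_i/12}\le Ce^{-T/12}.
\]
Hence $\|\E E_f\|_F^2\le CM(e+M/t)^{-2}\le Ct$.

For a unit $u$, let $Y=\ip{\chi b-A_i}u$, so that $|Y|\le|\ip{b-A_i}u|+\sqrt{n_i}(1-\chi)$. For $p\ge1$ we claim
\begin{equation}\label{eq:mom}
\|Y\|_{L^p}\le C\min\{\sqrt p+p/\sqrt{n_i},\ \sqrt{Tp}\}.
\end{equation}
The first bound follows from Bernstein's inequality for the sub-exponential variables $\ip{z_{il}}u$, together with $\sqrt{n_i}e^{-2n_i/p}\le\sqrt p$. It implies the second when $p\le n_i$. For $p>n_i$, use $\chi\ip bu^2\le3T\sum_{l\in H}\ip{x_{il}}u^2$. The square root of the right side has $L^p$ norm at most $C\sqrt{T(n_i+p)}$.

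\emph{Step 2: The error matrix.}
A unit $\phi$ in the row space of $A$ has $|\phi_i|\le\sqrt{n_i/g}$. The first bound in \eqref{eq:mom} implies $\E e^{\theta(Y-\E Y)}\le e^{C\theta^2}$ for $|\theta|\le c\sqrt{n_i}$ (see \cite[Theorem 2.3]{BLM}). We may therefore apply Chernoff's bound to $u^\top E_f\phi$ with parameter $\sqrt q$. A union bound over $\frac14$-nets for $u$ and $\phi$, and the bound on $\E E_f$, give
\[
\|E_fA^\top w\|\le\beta\|A^\top w\|\quad\text{for all }w,\qquad\beta=C\sqrt q .
\]
Next, $u^\top E_1E_2^\top u'=\sum_iY_iY_i'$, where all factors are independent. By \eqref{eq:mom}, for integers $p\ge2$,
\[
\E|Y_iY_i'|^p\le(Cp\min\{p,T\})^p\le p!\,C^pT^{p-2}.
\]
The mean of the sum is $O(t)$. Bernstein's inequality and nets give $\|E_1E_2^\top\|\le\gamma:=C(\sqrt{Mq}+Tq)$. For large constants, all these events hold together with probability at least $1-e^{-q}$. Then for all $w,w'$,
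\begin{equation}\label{eq:rel}
|w^\top(Z-AA^\top)w'|\le\beta\big(\|A^\top w\|\|w'\|+\|w\|\|A^\top w'\|\big)+\gamma\|w\|\|w'\|.
\end{equation}

\emph{Step 3: Perturbation.}
Let $\epsilon=\beta/\sqrt g+\gamma/g$. Since $Tt\le C(t+\sqrt{Mt})$, we have $\epsilon\le C(q/t)R(t)\le1/8$. By \eqref{eq:rel}, $v^\top Zv\ge3g/4$ on $\cV$. So the $k$ largest eigenvalues of $Z$ are at least $3g/4$.

Any unit vector in $\col(B_0)$ thus equals $Zw$ for some $w$ with $\|w\|\le4/(3g)$, and hence $w^\top Zw\le4/(3g)$. Taking $w'=w$ in \eqref{eq:rel} and absorbing the cross term,
\[
\|A^\top w\|^2\le2w^\top Zw+(4\beta^2+2\gamma)\|w\|^2\le4/g .
\]
For a unit $u\perp\col(B^\star)$, \eqref{eq:rel} now gives $|u^\top Zw|\le2\beta/\sqrt g+4\gamma/(3g)\le2\epsilon$. Hence $\|\sin\Theta(B_0,B^\star)\|\le2\epsilon$. The bound in expectation follows by integrating the tail.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
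Halve each local sample. On the first halves, Theorem~\ref{thm:spec} gives $B_0$ with error at most $1/2$, with probability at least $1-\delta/3$. Condition on this. On the second halves, the vectors $B_0^\top z_{il}$ satisfy Assumption~\ref{as:var} in ambient dimension $k$. For a unit $w\in\R^k$, the projection of $B_0w$ on $\col(B^\star)$ has length at least $1/2$. By \eqref{eq:mono}, halving and projecting change the information and its exponent only by constant factors.

Run Steps 1--3 on the projected data with $t=k+\log(C/\delta)$. The claim is trivial if $\cI_a\le Ct$. Otherwise Proposition~\ref{prop:inst} shows that, with probability at least $1-\delta/3$, the matrix $Y=[A'\phi]_{\phi\in\cF'}$ has $\sigma_k(Y)\ge\sigma_k(B_0^\top Y)\ge c\sqrt{\cI_a}$. Here $A'$ is formed from the unprojected second halves.

Let $\widehat Y$ have the plain sums $\sum_{i,l}(1-\omega_{il})X_{il}(\phi)\in\R^d$ as columns. Then $\E\|\widehat Y-Y\|_F^2\le28\cdot5^kd$. The top $k$ left singular vectors of $\widehat Y$ have error at most $2\|\widehat Y-Y\|/\sigma_k(Y)$. Markov's inequality gives the stated bound.

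For the running time, note that $k$ and $t$ are constants. Step 1 and each $\mathsf V_q$ are convex programs. The top sets in Step 2 are determined by the $M^{O(k)}$ faces of the arrangement of hyperplanes $\ip{\widehat A_i\pm\widehat A_{i'}}w=0$ in $\R^k$. There are $O(M^{10})$ screened candidates. Each width is the inradius of a polytope in $\R^k$, and $P'$ is found greedily by linear programming, as in the proof of Lemma~\ref{lem:geo}.
\end{proof}

\section{Proof of the Lower Bounds}\label{sec:plow}

For a unit $u\in\operatorname{span}(e_k,\dots,e_d)$, let $B_u=[e_1,\dots,e_{k-1},u]$. Given a prior on the heads, let $P_u$ be the law of the data when $B^\star=B_u$.

\begin{lemma}\label{lem:test}
Suppose $\KL(P_u\|P_{u'})\le\cJ\|u-u'\|^2$ for all $u,u'$. Then every estimator has error at least $c(\sqrt{t/\cJ}\wedge1)$ with probability greater than $\delta$, for some $u$ and some heads in the support of the prior.
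\end{lemma}

\begin{proof}
Let $u_b=\sqrt{1-\epsilon^2}e_k+\epsilon b$, where $\epsilon\le1/2$ and $b$ is a unit vector in $\operatorname{span}(e_{k+1},\dots,e_d)$. Two such subspaces are at distance at least $\epsilon\|b-b'\|/\sqrt2$, and the divergence between their laws is at most $4\cJ\epsilon^2$.

First take $b'=-b$ and $\epsilon^2=\frac14\min\{1,\log(1/(4\delta))/(2\cJ)\}$. By the Bretagnolle--Huber inequality \cite{Tsy}, the two error probabilities of any test sum to at least $e^{-\KL}/2>2\delta$. This gives the bound with $\log(1/\delta)$ in place of $t$, which suffices for bounded $d$.

For large $d$, since $d-k\ge d/2$, there are $e^{cd}$ choices of $b$ at mutual distance at least $1/2$. With $\epsilon^2=\min\{1/4,c'd/\cJ\}$ and $c'$ small, Fano's inequality gives error probability at least $1/2$. Take the larger of the two bounds.
\end{proof}

\begin{lemma}[One hidden client]\label{lem:block}
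Consider a block of $b$ clients, each with $n_i\ge16h$. One uniformly chosen client has head $\pm\sqrt{h/n_i}\,e_k$ with a uniform sign, and the others have zero heads. The laws of the block's data satisfy
\[
\KL(P_u\|P_{u'})\le\min\{h/2,\ Ch^2e^{3h}/b\}\,\|u-u'\|^2 .
\]
\end{lemma}

\begin{proof}
Revealing the client and the sign gives the first bound. For the second, let $X_i$ be the design matrix of client $i$. Put $f_i=\sqrt{h/n_i}X_iu$ and $f_i'=\sqrt{h/n_i}X_iu'$. Relative to the law $Q$ with all heads zero, $P_u$ has density
\[
L_u=\frac1b\sum_i\ell_i(f_i),\qquad\ell_i(f)=e^{-\|f\|^2/2}\cosh\ip{y_i}f .
\]
By Jensen's inequality, $L_{u'}\ge e^{-\bar r/2}$, where $\bar r=b^{-1}\sum_i\|f_i'\|^2$.

Under $Q$ and given the designs, the differences $\ell_i(f_i)-\ell_i(f_i')$ are independent and centered, and $\E[\ell_i(f)\ell_i(f')]=\cosh\ip f{f'}$. With $r_i=\max\{\|f_i\|^2,\|f_i'\|^2\}$, the conditional second moment of the $i$-th difference is therefore
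\[
\sum_{p=2,4,\dots}\frac{\|f_i^{\otimes p}-f_i'^{\otimes p}\|^2}{p!}\le\|f_i-f_i'\|^2\sum_{p=2,4,\dots}\frac{p^2r_i^{p-1}}{p!}\le2\|f_i-f_i'\|^2r_ie^{r_i}.
\]
Bounding $\KL$ by the $\chi^2$-divergence,
\[
\KL(P_u\|P_{u'})\le\E_Q\frac{(L_u-L_{u'})^2}{L_{u'}}\le\frac2{b^2}\sum_i\E\big[\|f_i-f_i'\|^2\cdot r_i\cdot e^{r_i}\cdot e^{\bar r/2}\big].
\]
Both $\|f_i\|^2$ and $\|f_i'\|^2$ have law $(h/n_i)\chi^2_{n_i}$. Its moment generating function is at most $e^{2\theta h}$ for $0\le\theta\le4$, since $h/n_i\le1/16$. The four factors thus have $L^4$ norms at most $Ch\|u-u'\|^2$, $Ch$, $Ce^{2h}$ and $e^h$. H\"older's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{Step 1: Splitting the profile.}
Write $g_s=\sum_lh_l\mathbf 1\{h_l\ge s\}$ and $\cJ=\cI_4(B^\star e_k)$. Let $s_*$ be the least integer $s\ge0$ with $g_s\ge Me^{-4s}$. If there is none, put $s_*=\infty$ and $g_\infty=0$. By the definition of $\cJ$, we have $g_{s_*}\le\cJ$, and $g_s\le\sqrt{M\cJ}e^{-2s}$ for integers $s<s_*$. Call $l$ \emph{weak} if $h_l<s_*$, and put $w_l=h_le^{3h_l/2}$. Then
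\[
W:=\sum_{l\text{ weak}}w_l\le\sum_{0\le s<s_*}e^{3(s+1)/2}g_s\le C\sqrt{M\cJ}.
\]

\emph{Step 2: The prior.}
Assign to each weak $l$ a block of $b_l=\lceil|H|w_l/(2W)\rceil$ clients, and to each other $l$ a single client. The sizes add to at most $m+|H|/2\le|H|$, so the blocks can be disjoint subsets of $H$. Independently in each block, place $h_l$ as in Lemma~\ref{lem:block}. This prior is supported on $\mathcal A$.

\emph{Step 3: The divergence.}
The law of the data outside the blocks does not depend on $u$. By Lemma~\ref{lem:block},
\[
\frac{\KL(P_u\|P_{u'})}{\|u-u'\|^2}\le\frac{g_{s_*}}2+C\sum_{l\text{ weak}}\frac{w_l^2}{b_l}\le\frac\cJ2+\frac{CW^2}{|H|}\le C\cJ .
\]
Apply Lemma~\ref{lem:test}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:part}]
The upper bound is Theorem~\ref{thm:main} with $s=0$. For the lower bound, put $g=N\lambda$ and order the clients so that $n_1\ge\dots\ge n_M$. Let $\ell<k$, and consider the heads of norm at most $1$ given by the hypothesis. Taking the trace of $\sum_in_i\alpha_i\alpha_i^\top$ on the orthogonal complement of the first $\ell$ of them gives $\sum_{i>\ell}n_i\ge(k-\ell)g$. Since $M\ge4k$, the clients with $\ell<i\le\lceil M/2\rceil$ account for at least a third of this sum.

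Now let $\ell$ be the smaller of $k$ and the number of clients with $6n_i\ge g$. Make each of the first $\ell$ clients a group. By the previous paragraph, we can greedily form $k-\ell$ more disjoint groups among the first $\lceil M/2\rceil$ clients, each with $g\le6\sum n_i<2g$. Give every client in group $p$ the head $(g/\sum_{\text{group}}n_i)^{1/2}e_p$, and give the other clients zero heads. These heads have norm at most $\sqrt6$ and diversity matrix $\lambda I$. Here $\KL(P_u\|P_{u'})=g\|u-u'\|^2/2$, so Lemma~\ref{lem:test} gives the first term.

Let $H$ be the last $\lfloor M/2\rfloor$ clients and $m=\lfloor M/4\rfloor$. If $g>m/16$, the first term dominates up to a constant. Otherwise set the heads of group $k$ to zero, and apply the proof of Theorem~\ref{thm:low} with all $h_l=g/m\le1/16$. The diversity matrix is still $\lambda I$, and $\cI_4(B^\star e_k)\le e^{1/4}g^2/M$. This gives the second term.
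\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ld}]
By Cauchy--Schwarz, it suffices to bound the total squared $L^2(\mathbb P_0)$ norm of the Hermite components of $d\mathbb P_1/d\mathbb P_0$ of degrees $1$ to $\Delta$. Given $B^\star=u$ and a head $\alpha$, Mehler's formula writes the likelihood ratio of one sample as $\sum_{l\ge0}\alpha^l\mathsf h_l(y)\mathsf h_l(\ip xu)$, with orthonormal Hermite polynomials $\mathsf h_l$. Also $\E_0[\mathsf h_l(\ip xu)\mathsf h_l(\ip x{u'})]=\ip u{u'}^l$. For independent copies $\alpha,\alpha'$, define the power series
\[
\Phi(z)=\big(\E(1-\alpha\alpha'z)^{-n}\big)^M=\sum_{l\ge0}c_lz^{2l},\qquad c_l\ge0.
\]
Only degrees divisible by four occur in the likelihood ratio. The component of degree $4l$ has squared norm $c_l\E\ip u{u'}^{2l}\le c_l(2l/d)^l$, where $u,u'$ are independent and uniform.

Since $\binom{n+l-1}l\le n^l$, for $0\le hz\le1/2$ we have $\Phi(z)\le(1+2p^2h^2z^2)^M\le e^{2g^2z^2/M}$. For $1\le l\le\Delta$, the choice $z^2=l/(4\eta d)$ is admissible and gives $c_l\le e^{l/2}z^{-2l}$. The total squared norm is thus at most $\sum_{l\ge1}(14\eta)^l\le28\eta$.
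\end{proof}

\section{Conclusion and Future Directions}

The cost of having many clients depends on how each direction is distributed among them. It decays exponentially as a direction concentrates on individually informative clients, and finite variance suffices to exploit this without knowing those clients.

Three questions remain open. The exponents in Theorems~\ref{thm:main} and~\ref{thm:low} differ by a constant, so these bounds need not agree up to constant factors when the best threshold is large and the second term dominates. Our lower bound gives the hard direction its own group of clients, and we do not claim optimality for every configuration of heads. Finally, our efficient estimators need light tails, and the one that attains the improved rate needs fixed $k$.

\begin{thebibliography}{99}\small
\bibitem{AK} J. Angrist and A. Krueger. Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econom. Statist.}, 13, 1995.
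\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CCK} T. Cai, A. Chakraborty and S. Kpotufe. The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
\bibitem{CLM} T. Cai, H. Li and R. Ma. Optimal structured principal subspace estimation: Metric entropy and minimax rates. arXiv:2002.07624, 2020.
\bibitem{CZ} T. Cai and A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.}, 46, 2018.
\bibitem{Cat} O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 48, 2012.
\bibitem{DLLO} L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44, 2016.
\bibitem{DJ} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32, 2004.
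\bibitem{DFHT} J. Duchi, V. Feldman, L. Hu and K. Talwar. Subspace recovery from heterogeneous data with non-isotropic noise. \emph{NeurIPS}, 2022.
\bibitem{KWB} D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
\bibitem{LM} G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. \emph{Found. Comput. Math.}, 19, 2019.
\bibitem{MW} C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.
\bibitem{NSXY} X. Niu, L. Su, J. Xu and P. Yang. Learning with shared representations: Statistical rates and efficient algorithms. arXiv:2409.04919, 2024.
\bibitem{TJJ} N. Tripuraneni, C. Jin and M. Jordan. Provable meta-learning of linear representations. \emph{ICML}, 2021.
\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
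\bibitem{WMS} L. M. Wang, C. Mclaughlin and L. Su. On the power of source screening for learning shared feature extractors. arXiv:2602.16125, 2026.
\bibitem{YW} K. Yang and Y. Wu. Finite-resolution information in Gaussian covariance sketches. arXiv:2612.16060, 2026.
\end{thebibliography}

\appendix
\section{Proofs of the Auxiliary Lemmas in Section~\ref{sec:pup}}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
(a) Let $\theta=\sqrt{q/28}$ and $Y_l=[\theta X_l]_1$. Since $e^{Y_l}\le1+Y_l+Y_l^2$ and $|Y_l-\theta X_l|\le\theta^2X_l^2$, we have $\E e^{Y_l}\le\exp(\theta\E X_l+2\theta^2\E X_l^2)$. By Markov's inequality, $\sum_lY_l\le\theta\sum_l\E X_l+3q$ with probability at least $1-e^{-q}$. Now $3q/\theta\le16\sqrt q$. Apply the same argument to $-X_l$.

(b) Part (a) at level $4q$ holds for all $u\in\mathcal U$, except with probability $2\cdot5^de^{-4q}\le e^{-q}$. The true mean then has objective value at most $32\sqrt q$. So the minimizer is within $64\sqrt q$ of it along every $u\in\mathcal U$, and within $128\sqrt q$ in norm.
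\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
Put $\epsilon_i=\widehat\mu_i^f(w)-\mu_i(w)$. Always $|\mu_i(w)|\le2\sqrt{n_i}$ and $|\epsilon_i|\le4\sqrt{n_i}$. For an empty fold, the latter is a constant bound. Otherwise $\sum_l\E X_l^2\le4n_i/|J_i^f|\le28$. For $p\in[n_i]$, Lemma~\ref{lem:clip}(a) puts $\mu_i(w)$ in all of $I_p,\dots,I_{n_i}$ with probability at least $1-4e^{-p}$. The chosen midpoint then lies in $I_p$, so $|\epsilon_i|\le32\sqrt p$. For $p>n_i$ this bound holds surely. Hence the independent variables $\epsilon_i$ satisfy $\E e^{\epsilon_i^2/C}\le2$.

Markov's inequality gives (a). For (b), apply (a) to every $S$ of size $m$, with $q+2m\log(eM/m)$ in place of $q$, and sum the failure probabilities over $S$ and $m$.

For (c), let $\eta_i=\sum_lX_l-\widehat\mu_i^3(w)$. Then $\E\eta_i^2\le C$, $\E(\epsilon_i+\eta_i)=0$, and $\zeta_i=\epsilon_i+[\eta_i]_L$ for $i\in S$. The inequality $e^x\le1+2x$ on $[0,1]$ gives $\E\exp([\eta_i]_L^2/L^2)\le e^{C/L^2}$. Therefore $\sum_{i\in S}[\eta_i]_L^2\le C(|S|+L^2q)$, except with probability $e^{-q}/3$. Together with (a), with a larger constant, this bounds $\|\zeta\|$.

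Next, $|\E\zeta_i|=|\E([\eta_i]_L-\eta_i)|\le C/L$, so $\|\E\zeta\|\le C\sqrt{|S|}/L$. The centered coordinates of $\zeta$ are independent and have sub-gaussian norm at most $C(1+L)$. The fixed subspace $\{\mu(v)_S:v\in\R^d\}$ has dimension at most $d\le q$. By Hoeffding's inequality over a $\frac12$-net, the projection of $\zeta-\E\zeta$ on it has norm at most $C(1+L)\sqrt q$, except with probability $e^{-q}/3$. This proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
The first claim follows from the definition. For the second, let $v_*$ minimize $h_P$ on $\cV$, and let $V$ be any $k$-dimensional subspace. The function $h_P$ depends only on the projection of its argument on $\col(B^\star)$. If this projection is not injective on $V$, the minimum over $V$ is zero. Otherwise $v_*$ is the projection of some $w\in V$ with $\|w\|\ge1$, and $h_P(w/\|w\|)\le h_P(v_*)$. So $V=\col(B^\star)$ attains the maximum.

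For the third, equip $\operatorname{span}(P)$ with the norm whose unit ball is $\operatorname{conv}(P\cup-P)$. Let $P'$ be a maximal subset of $P$ with mutual distances greater than $1/2$. Comparing volumes gives $|P'|\le5^d$. Maximality gives $h_P\le h_{P'}+h_P/2$.
\end{proof}

\end{document}
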